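\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ce}{\coloneqq}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Rigidity of finite-dimensional equilibria]{Rigidity of finite-dimensional equilibria in mean field games with common noise}
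\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the population in a mean field game with common noise can be described by finitely many factors. We consider games on $\R^d$ with nondegenerate additive noises, a quadratic control cost, external potentials, and translation invariant interactions of finite order. The data are smooth, with bounded derivatives of order two and higher. Suppose that the terminal potential is quadratic, for instance zero, and that the running potential is not. Then, for every weak or strong equilibrium with finite moments, the Hausdorff dimension of the law of the population tends to infinity as time approaches the horizon. Hence the population is not a H\"older function of any finite-dimensional process. Nor is it a Borel function of finitely many values of a nondegenerate common state. No monotonicity is assumed. Conversely, convex quadratic potentials and bounded interactions always admit an equilibrium with $d$ factors. General terminal potentials are covered too, apart from an explicit resonant family.
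\end{abstract}

\maketitle

\section{Introduction}

In a mean field game (MFG) with common noise, the distribution of the players is a random measure, and the general theory \cite{CDL,CDLL,CD} treats it as an infinite-dimensional state. Two standard families reduce to finite dimension: linear-quadratic games \cite{CFS,CD} and the translation invariant games of Lacker and Webster \cite{LW}. Elsewhere a finite-dimensional description is often imposed. Krusell and Smith \cite{KS} summarize the population by a few moments. Tangpi and Wang \cite{TW} condition on the current value of a common state, or on its values at finitely many dates, and obtain strong equilibria of this modified game for measurable data. They observe in an example that their consistency condition can agree with the usual one. This raises the question of when it does and, more generally, of when any finite number of factors is enough. The results we know of, including the deterministic reductions of \cite{LLS}, give sufficient conditions.

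In this paper we prove a converse, for games with a quadratic control cost, smooth external potentials and smooth translation invariant interactions (Assumption \ref{ass}). Outside an explicit resonant family, which is absent if the terminal potential is quadratic, \emph{an equilibrium with finite moments can be finite-dimensional only if the potentials are quadratic}. For convex quadratic potentials and bounded interactions, the two known reductions combine to give such an equilibrium. The obstruction applies to weak and strong equilibria and needs neither uniqueness nor monotonicity. The factors may be endogenous and may have arbitrary dynamics. For the same games we deduce that the conditioning in \cite{TW} never yields an equilibrium in the usual sense, however many dates are used. The obstruction is found near the horizon. We also find it on every time interval where the equilibrium is given by a classical solution of the master equation, provided the running potential is not a quadratic plus a trigonometric polynomial.

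The closest precedents are the nonexistence of finite-dimensional filters \cite{HMS,Ocone} and the theory of finite-dimensional interest rate models \cite{BS,FT}. There one computes Lie brackets of known vector fields. In a game the vector field is unknown, since it contains the equilibrium control. We first bound the dimension from below by the number of independent ways in which the control responds to a displacement of the whole population. This step combines fast switching from control theory \cite{Jur} with Cameron--Martin shifts, in the spirit of the Bouleau--Hirsch criterion \cite{BH}. We then expand the control at the horizon to all orders. The highest frequency at each order does not depend on the interaction and obeys a scalar recursion, which shows that the number of responses is unbounded.

\section{Setting and Main Results}

Fix $T,\sigma,\sigma^0>0$ and $d\geq1$. Let $(\Omega,\F,\P)$ carry an $\R^d$-valued random variable $\xi$, a $d$-dimensional Brownian motion $W$, and a filtration $\mathbb G=(\G_t)_{t\in[0,T]}$ with a $d$-dimensional $\mathbb G$-Brownian motion $W^0$. We assume that $\xi$, $W$ and $\G_T$ are independent. Let $\mathbb F$ be the completed filtration generated by $\xi$, $W$ and $\mathbb G$. A control is a square integrable, $\mathbb F$-progressive, $\R^d$-valued process $\alpha$. Its state and its cost against a measure-valued process $m$ are
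\begin{gather*}
X^\alpha_t=\xi+\int_0^t\alpha_r\,dr+\sigma W_t+\sigma^0W^0_t,\\
J^m(\alpha)=\E\Big[\int_0^T\big(\tfrac12|\alpha_t|^2+f(X^\alpha_t,m_t)\big)dt+g(X_T^\alpha,m_T)\Big].
\end{gather*}
We write $\cP_q$ for the laws on $\R^d$ with $|\mu|_q^q\ce\int|x|^q\mu(dx)<\infty$, and we equip $\cP_1$ with the Wasserstein distance $\cW_1$. The image of $\mu$ under $x\mapsto x+w$ is $\tau_w\mu$. Gradients of $f$ and $g$ are taken in $x$.

\begin{definition}\label{def:eq}
An equilibrium is a pair $(\hat m,\hat\alpha)$, with $\hat m$ a continuous $\cP_1$-valued process, such that $\hat\alpha$ minimizes $J^{\hat m}$ and $X\ce X^{\hat\alpha}$ satisfies
\[
\hat m_t=\cL(X_t\,|\,\G_t)\ \text{ a.s. for each }t,\qquad \E\big[\sup_t|X_t|^q\big]<\infty\ \text{ for each }q\geq1 .
\]
\end{definition}

\begin{remark}
Strong equilibria are those for which $\mathbb G$ can be taken to be the filtration of $W^0$. A larger $\mathbb G$ allows weak equilibria, which use additional common randomness. By independence, $\hat m_t=\cL(X_t\,|\,\G_T)$ as well. The moment condition is part of our definition throughout.
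\end{remark}

\begin{assumption}\label{ass}
The variable $\xi$ has moments of all orders. We have $f(x,\mu)=V(x)+F(x,\mu)$ and $g(x,\mu)=G(x)+F_T(x,\mu)$, where, for some $p\geq 1$,
\[
F(x,\mu)=\int K(x-z_1,\dots,x-z_p)\,\mu^{\otimes p}(dz),
\]
and $F_T$ has the same form with a function $K_T$. The functions $V,G,K,K_T$ are smooth, and each of their derivatives of order at least two is bounded.
\end{assumption}

This assumption is in force for the rest of the paper. Let $\cH^N$ and $\dim_H$ denote Hausdorff measure and dimension in $(\cP_1,\cW_1)$.

\begin{definition}
The dimension of $\hat m_t$ is
\[
\dim\hat m_t\ce\inf\big\{\dim_HS:\ S\subset\cP_1\text{ Borel},\ \P(\hat m_t\in S)=1\big\}.
\]
An equilibrium has a \emph{finite-dimensional realization} if there are $n\geq1$ and $\gamma\in(0,1]$ such that, for almost every $t$, we have $\hat m_t=\Phi_t(\Theta_t)$ a.s. for some $\R^n$-valued random variable $\Theta_t$ and some locally $\gamma$-H\"older map $\Phi_t:\R^n\to\cP_1$.
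\end{definition}

Such a realization forces $\dim\hat m_t\leq n/\gamma$ for almost every $t$. Nothing is required of the process $\Theta$, or of the dependence on $t$. Some regularity of $\Phi_t$ is needed, because $\cP_1$ is Borel isomorphic to $\R$.

We call a function \emph{quadratic} if it is a polynomial of degree at most two. We call it \emph{trigonometric} if it is a quadratic function plus a finite sum $\sum_{k\in\R^d\setminus\{0\}}\hat V(k)e^{ik\cdot x}$, possibly zero. If $V$ and $G$ are trigonometric and not both quadratic, put
\begin{equation}\label{eq:R}
R\ce\max\{|k|:\ \hat G(k)\neq0\text{ or }\hat V(2k)\neq0\}.
\end{equation}
Such a pair is called \emph{resonant} if
\begin{equation}\label{eq:res}
2\hat V(2k)+|k|^2\hat G(k)^2=0\quad\text{for all }k\text{ with }|k|=R.
\end{equation}
No other pair is resonant. In particular, a pair is not resonant if one of $V,G$ is quadratic, or if one of them is not trigonometric. Here is our main result.

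\begin{theorem}\label{thm:main}
Suppose that $V$ and $G$ are not both quadratic and that the pair is not resonant. Then every equilibrium satisfies
\[
\lim_{t\uparrow T}\dim\hat m_t=\infty .
\]
In particular, no equilibrium has a finite-dimensional realization.
\end{theorem}

The next result joins the linear-quadratic reduction to that of \cite{LW}. The mechanism is known in physics as the harmonic potential theorem \cite{Dobson}.

\begin{proposition}\label{prop:quad}
Suppose that $V,G$ are convex and quadratic and that $K,K_T$ are bounded. Then there is a strong equilibrium $\hat m_t=\tau_{\Theta_t}\nu_t$, where $\nu$ is deterministic and $\Theta$ is a $d$-dimensional Gaussian diffusion.
\end{proposition}

A quadratic function that is bounded below is convex, so the two results give a classification.

\begin{corollary}
Let $G$ be convex and quadratic, let $V$ be bounded below, and let $K,K_T$ be bounded. Then some equilibrium has a finite-dimensional realization if and only if $V$ is quadratic.
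\end{corollary}

When the factor is a common state as in \cite{TW}, H\"older continuity can be dropped. Let $X^c$ be a $\mathbb G$-adapted solution of
\[
dX^c_t=b^c(t,X_t^c)\,dt+\sigma^cdW^0_t,
\]
where $b^c$ is bounded and Borel and $\sigma^c$ is an invertible matrix. Put $M\ce\sigma^0(\sigma^c)^{-1}$.

\begin{theorem}\label{thm:state}
\emph{(i)} Let $\alpha$ be any control with $\sup_t\E|\alpha_t|^4<\infty$. Let $0\leq t'<t\leq T$ and let $\zeta$ be a $\G_{t'}$-measurable random vector. If $\cL(X^\alpha_t|\G_t)$ is a Borel function of $(\zeta,X^c_t)$, then it equals $\tau_{MX^c_t}\nu(\zeta)$ for a Borel map $\nu$.

\emph{(ii)} Under the hypotheses of Theorem \ref{thm:main}, there is no equilibrium and no partition $0=t_0<\dots<t_n=T$ such that $\hat m_t=\cL(X_t\,|\,X^c_{t\wedge t_0},\dots,X^c_{t\wedge t_n})$ a.s. for almost every $t$.
\end{theorem}

Part (i) does not involve the costs. With $\zeta$ constant, it says that the current value of the common state determines the population only if the population is a translate of a deterministic law.

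To state our last result, we introduce notation that is also used in the proofs. A \emph{feedback} on $[t_0,t_1]$ is a continuous map $U:[t_0,t_1]\times\R^d\times\cP_1\to\R^d$ that is Lipschitz in $(x,\mu)$, uniformly in $t$. An equilibrium \emph{follows} $U$ if $\hat\alpha_t=-U(t,X_t,\hat m_t)$ almost everywhere on $[t_0,t_1]\times\Omega$. We pass to the frame that moves with the common noise by setting
\[
\hat w_t\ce\sigma^0W_t^0,\qquad\hat\nu_t\ce\tau_{-\hat w_t}\hat m_t,\qquad a(t,\nu,w)(y)\ce U(t,y+w,\tau_w\nu).
\]
In this frame, the master equation for the gradient of the value function reads
\begin{multline}\label{eq:master}
\partial_ta+\int\Big(\frac{\sigma^2}2\operatorname{div}_z\partial_\nu a(y,z)-\partial_\nu a(y,z)\,a(z)\Big)\nu(dz)+\frac{\sigma^2}2\Delta_ya+\frac{(\sigma^0)^2}2\Delta_wa\\
-(a\cdot\nabla_y)a+\nabla V(y+w)+\nabla F(y,\nu)=0,
\end{multline}
where $\partial_\nu$ is the Lions derivative. We call $U$ \emph{classical} if each $U(t,\cdot,\mu)$ is a gradient and the following holds for $\nu\in\cP_2$: the map $a$ is $C^1$ in $t$ and $C^2$ in $y$ and in $w$, the derivatives $\partial_\nu a$ and $\nabla_z\partial_\nu a$ exist and are bounded, all these derivatives are jointly continuous, and \eqref{eq:master} is satisfied. Regularity of this type under monotonicity conditions is the subject of \cite{CDLL,CD,GMMZ}. Here it is a hypothesis.

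\begin{theorem}\label{thm:interior}
Suppose that $V$ is not trigonometric and that an equilibrium follows a classical feedback on $[t_0,t_1]$. Then $\dim\hat m_t=\infty$ for all $t$ in a dense $G_\delta$ subset of $(t_0,t_1)$.
\end{theorem}

\section{Unbounded Dimension: Proof of Theorem \ref{thm:main}}

We first show that all equilibria follow the same feedback near the horizon. We then bound the dimension below by a rank attached to this feedback, and finally prove that the rank diverges.

\subsection{The Feedback Near the Horizon}
Let $U$ be a feedback. Given a time $t$, a law $\nu\in\cP_1$ and a bounded Borel path $w(\cdot)$, the McKean--Vlasov equation
\[
dZ_r=-a(r,\nu_r,w(r))(Z_r)\,dr+\sigma dW_r,\qquad\nu_r=\cL(Z_r),\qquad\nu_t=\nu,
\]
has Lipschitz coefficients and is well posed. We call $(\nu_r)_{r\geq t}$ the \emph{flow driven by} $w$. By Gronwall's lemma, any two flows satisfy
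\begin{align}
\cW_1(\nu_r,\nu_r')&\leq C\Big(\cW_1(\nu,\nu')+\int_t^r|w(\theta)-w'(\theta)|\,d\theta\Big),\label{eq:stab}\\
\cW_1(\nu_r,\nu)&\leq C\big(1+|\nu|_1+\sup|w|\big)\sqrt{r-t}.\label{eq:time}
\end{align}
By Girsanov's theorem, $\nu_r$ has full support for $r>t$. If an equilibrium follows $U$, then conditioning on $\G_T$ shows that $\hat\nu$ is almost surely the flow driven by $\hat w$.

In the original frame, let $\mu_r$ be the conditional law given $W^0$ of the population that starts from $\mu$ at time $t$ and uses $U$. Let $X^x$ solve
\[
dX^x_r=-U(r,X^x_r,\mu_r)\,dr+\sigma dW_r+\sigma^0dW^0_r,\qquad X_t^x=x.
\]
The next lemma is a version of the standard short-time theory in \cite[Vol.~II, Chapter 5]{CD}.

\begin{lemma}\label{lem:feedback}
There are $\delta>0$ and a feedback $U$ on $[T-\delta,T]$ such that
\begin{equation}\label{eq:rep}
U(t,x,\mu)=\E\Big[\nabla g(X^x_T,\mu_T)+\int_t^T\nabla f(X^x_r,\mu_r)\,dr\Big].
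\end{equation}
Every equilibrium follows $U$.
\end{lemma}

\begin{proof}
Let $L\geq1$ be a Lipschitz constant of $\nabla f$ and $\nabla g$ for the distance $|x-x'|+\cW_1(\mu,\mu')$. Consider the feedbacks with Lipschitz constant at most $2L$ and $|U(t,0,\delta_0)|\leq1+|\nabla g(0,\delta_0)|$. They form a complete metric space under the norm $\|U\|\ce\sup|U|/(1+|x|+|\mu|_1)$. Denote the right side of \eqref{eq:rep} by $\mathcal TU$. It is continuous. Gronwall's lemma shows that its Lipschitz constant is at most $L(1+\delta)e^{C\delta}$, and that
\[
|\mathcal TU(t,0,\delta_0)-\nabla g(0,\delta_0)|\leq C\sqrt\delta,\qquad\|\mathcal TU-\mathcal TU'\|\leq C\delta\|U-U'\|,
\]
with $C$ independent of $\delta\leq1$. For small $\delta$, Banach's theorem gives a fixed point.

Now take an equilibrium. Differentiating $J^{\hat m}$ at $\hat\alpha$ in the direction of a bounded control gives $\hat\alpha=-Y$ almost everywhere, where
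\begin{equation}\label{eq:foc}
Y_t\ce\E\Big[\nabla g(X_T,\hat m_T)+\int_t^T\nabla f(X_r,\hat m_r)\,dr\,\Big|\,\F_t\Big].
\end{equation}
Let $\tilde X$ start from $X_{T-\delta}$ and have drift $-\tilde Y_t\ce-U(t,\tilde X_t,\tilde m_t)$, where $\tilde m_t\ce\cL(\tilde X_t|\G_T)$. The increments of $(W,W^0)$ after $t$ are independent of $\F_t$. Hence \eqref{eq:rep} shows that $(\tilde X,\tilde m,\tilde Y)$ also satisfies \eqref{eq:foc}. Since $\E\cW_1(\hat m_t,\tilde m_t)\leq\E|X_t-\tilde X_t|$, we obtain
\[
\sup_{t\geq T-\delta}\E|Y_t-\tilde Y_t|\leq2L(1+\delta)\,\delta\sup_{t\geq T-\delta}\E|Y_t-\tilde Y_t| .
\]
For small $\delta$ this gives $Y=\tilde Y$ and $X=\tilde X$.
\end{proof}

\subsection{From Rank to Dimension}
For a feedback $U$, let $\rk(t,\nu)$ be the dimension of the space spanned by the linear forms
\[
C_c^\infty(\R^d)\ni\phi\longmapsto\int\nabla\phi\cdot\big(a(t,\nu,w)-a(t,\nu,0)\big)\,d\nu,\qquad w\in\R^d .
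\]
The inequality $\rk\geq N$ means that one of a family of continuous determinants is nonzero. Thus $\rk$ is lower semicontinuous.

\begin{proposition}\label{prop:rank}
Suppose that an equilibrium follows a feedback on $[t_0,t_1]$. Let $t\in(t_0,t_1]$ and $N\geq1$ satisfy $\P(\rk(t,\hat\nu_t)\geq N)>0$. Let $t'<t$, and let $S\subset\Omega\times\cP_1$ be measurable for the product of $\G_{t'}$ and the Borel $\sigma$-field, with $\cH^N(S(\omega))=0$ for every $\omega$. Then $\P(\hat m_t\in S)<1$. In particular, $\dim\hat m_t\geq N$.
\end{proposition}

\begin{proof}
\emph{Step 1: A family of displacements.} Choose $(\nu^*,w^*)$ in the support of the law of $(\hat\nu_t,\hat w_t)$ with $\rk(t,\nu^*)\geq N$. For $\phi=(\phi_1,\dots,\phi_N)$ with entries in $C_c^\infty$, define the continuous $\R^N$-valued function
\[
A_i(r,\nu,w)\ce\int\Big(\frac{\sigma^2}2\Delta\phi_i-\nabla\phi_i\cdot a(r,\nu,w)\Big)d\nu .
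\]
Along a flow, $\frac d{dr}\int\phi\,d\nu_r=A(r,\nu_r,w(r))$. By the rank condition we can choose $\phi$ and points $w^1,\dots,w^N$ so that $A(t,\nu^*,w^j)-A(t,\nu^*,0)$ is the $j$-th unit vector.

For $\lambda\in\mathcal C\ce[0,1/N]^N$, let $\bar\gamma_\lambda$ equal $w^j$ on $[\frac{j-1}N,\frac{j-1}N+\lambda_j)$ for each $j$, and $0$ elsewhere. Then
\[
\int_0^1A(t,\nu^*,\bar\gamma_\lambda(\theta))\,d\theta=A(t,\nu^*,0)+\lambda.
\]
Mollify $\bar\gamma_\lambda-w^*$ and cut it off near $0$ and $1$, on a small scale independent of $\lambda$. This gives uniformly bounded smooth paths $\gamma_\lambda$ with $\gamma_\lambda(0)=\gamma_\lambda(1)=0$. The map $\lambda\mapsto\gamma_\lambda$ is Lipschitz in the uniform norm, and
\begin{equation}\label{eq:steer}
\Big|\int_0^1A(t,\nu^*,w^*+\gamma_\lambda(\theta))\,d\theta-A(t,\nu^*,0)-\lambda\Big|\leq\frac1{8N},\qquad\lambda\in\mathcal C .
\end{equation}

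\emph{Step 2: The displacements sweep out a cube.} Take $h>0$, a point $(\nu,w)$, and a continuous path $\eta$ on $[0,h]$ with $\eta(0)=0$. Let $\nu^\lambda$ be the flow from $(t-h,\nu)$ driven by the path whose value at time $t-h+r$ is $w+\eta(r)+\gamma_\lambda(r/h)$. Put
\[
\Psi(\lambda)\ce\frac1h\int\phi\,d(\nu_t^\lambda-\nu)-A(t,\nu^*,0).
\]
By \eqref{eq:stab}, $\Psi$ is Lipschitz. By \eqref{eq:time}, \eqref{eq:steer} and the continuity of $A$, there are an open neighborhood $\mathcal N$ of $(\nu^*,w^*)$ and $\varepsilon>0$ such that
\[
\sup_{\lambda\in\mathcal C}|\Psi(\lambda)-\lambda|\leq\frac1{4N}\quad\text{whenever }(\nu,w)\in\mathcal N,\ h\leq\varepsilon,\ \sup|\eta|\leq\varepsilon .
\]
In that case, let $z$ lie in the concentric cube of side $1/(2N)$. The map $\lambda\mapsto z+\lambda-\Psi(\lambda)$ sends $\mathcal C$ into itself, so Brouwer's theorem gives $z\in\Psi(\mathcal C)$. Thus $\Psi(\mathcal C)$ has positive Lebesgue measure.

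\emph{Step 3: Cameron--Martin shifts.} By continuity of paths, we can fix $h<\min(\varepsilon,t-t',t-t_0)$ such that $(\hat\nu_{t-h},\hat w_{t-h})\in\mathcal N$ with positive probability. Apply Step 2 with $(\nu,w)=(\hat\nu_{t-h},\hat w_{t-h})(\omega)$. Give $\eta$ the law of $\hat w_{t-h+\cdot}-\hat w_{t-h}$, a process independent of $\G_{t-h}$.

Suppose that $\hat m_t\in S$ almost surely. Adding the smooth path $\gamma_\lambda(\cdot/h)$ to $\eta$ preserves null sets and does not change $\eta(h)$. So, for each $\lambda$,
\begin{equation}\label{eq:inS}
\tau_{w+\eta(h)}\nu_t^\lambda\in S(\omega)
\end{equation}
for almost every $(\omega,\eta)$. By Fubini's theorem there is one pair $(\omega,\eta)$, with $(\nu,w)\in\mathcal N$ and $\sup|\eta|\leq\varepsilon$, for which \eqref{eq:inS} holds for all $\lambda$ outside a Lebesgue null set $\mathcal C_0$. Then $\Psi(\mathcal C\setminus\mathcal C_0)$ lies in a Lipschitz image of $S(\omega)$, so it is Lebesgue null. The set $\Psi(\mathcal C_0)$ is null because $\Psi$ is Lipschitz. This contradicts Step 2.
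\end{proof}

Two elementary facts will be used to compute ranks.

\begin{lemma}\label{lem:facts}
\emph{(i)} Let $\nu$ have full support and moments of all orders. Let $h\in C^1(\R^d;\mathbb C)$ have a gradient of polynomial growth. If $\int\nabla\phi\cdot\nabla h\,d\nu=0$ for all $\phi\in C_c^\infty$, then $\nabla h=0$.

\emph{(ii)} If the translates of $\nabla V$ span a finite-dimensional space, then $V$ is trigonometric. The same holds for $G$.
\end{lemma}

\begin{proof}
(i) Approximating $\bar h$ by cutoff and mollification gives $\int|\nabla h|^2d\nu=0$.

(ii) The translates of the entries of $\nabla^2V$ span a finite-dimensional complex space of bounded continuous functions. Translations act on it as a continuous commutative group of isometries of the uniform norm. They are therefore simultaneously diagonalizable, with eigenfunctions $e^{ik\cdot x}$, $k\in\R^d$. So $\nabla^2V=\sum_kH_ke^{ik\cdot x}$ is a finite sum. The symmetry of third derivatives makes $H_k$ a multiple of $k\otimes k$ for $k\neq0$, and the claim follows.
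\end{proof}

\subsection{Expansion of the Feedback}
From here to the end of this section, $U$ is the feedback of Lemma \ref{lem:feedback} and $s\ce T-t$. A \emph{kernel} is a smooth map $\psi:(\R^d)^{1+l}\to\mathbb C^d$, for some $l\geq0$, all of whose derivatives have polynomial growth. We use the same letter for the functional $\psi(x,\mu)=\int\psi(x,z_1,\dots,z_l)\,\mu^{\otimes l}(dz)$. Write $z_0=x$, let $\nabla_i$ be the gradient in $z_i$, and set
\begin{align*}
\cA\psi&\ce\frac{\sigma^2}2\sum_{i=0}^l\Delta_i\psi+\frac{(\sigma^0)^2}2\sum_{i,j=0}^l(\nabla_i\cdot\nabla_j)\psi,\\
\cB(u,\psi)(x,\mu)&\ce\int\sum_{i=0}^l\big(u(z_i,\mu)\cdot\nabla_i\big)\psi(z_0,\dots,z_l)\,\mu(dz_1)\cdots\mu(dz_l).
\end{align*}
If $u$ is given by a kernel, so is $\cB(u,\psi)$. We can thus define kernels by
\begin{equation}\label{eq:Q}
Q_0\ce\nabla g,\qquad(j+1)Q_{j+1}\ce\mathbf 1_{\{j=0\}}\nabla f+\cA Q_j-\sum_{b=0}^j\cB(Q_{j-b},Q_b).
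\end{equation}
We write $O(s^J)$ for a function bounded by $Cs^J(1+|x|^q+|\mu|_q^q)$ for some $C$ and $q$. Here $\mu$ ranges over laws with moments of all orders.

\begin{lemma}\label{lem:exp}
For every $J\geq0$, we have $U(t,x,\mu)=\sum_{j<J}s^jQ_j(x,\mu)+O(s^J)$.
\end{lemma}

\begin{proof}
Put $S_J\ce\sum_{j<J}s^jQ_j$. The case $J=0$ is the linear growth of $U$. Let $J\geq1$ and suppose that $U-S_{J-1}=O(s^{J-1})$.

Apply It\^o's formula to a kernel $\psi$ evaluated at $X^x$ and at $l$ members of the population, which have independent initial states and private noises and share $W^0$. This gives
\[
\frac d{dr}\E\,\psi(X_r^x,\mu_r)=\E\big[(\cA\psi-\cB(U(r,\cdot,\cdot),\psi))(X^x_r,\mu_r)\big].
\]
Since $S_J=\nabla g$ at time $T$, comparison with \eqref{eq:rep} yields
\[
(U-S_J)(t,x,\mu)=\E\int_t^T\big(\nabla f-\partial_sS_J+\cA S_J-\cB(U,S_J)\big)(r,X_r^x,\mu_r)\,dr .
\]
Replacing $U$ by $S_{J-1}$ changes the integrand by $O(s^{J-1})$. The integrand then becomes a polynomial in $T-r$ whose coefficients are kernels. By \eqref{eq:Q}, the coefficients of degree at most $J-2$ vanish. So the integrand is $O(s^{J-1})$. The linear growth of $U$ gives $\E[|X_r^x|^q+|\mu_r|_q^q]\leq C_q(1+|x|^q+|\mu|^q_q)$, and integrating in $r$ completes the induction.
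\end{proof}

We say that a kernel has \emph{type} $\rho$ if it is a finite sum of terms
\[
P(x)\,e^{i\kappa\cdot x}\,\chi(z_1-x,\dots,z_l-x),\qquad\kappa\in\R^d,\quad|\kappa|\leq\rho,
\]
where $P$ is a polynomial and all derivatives of $\chi$ have polynomial growth. The gradients of $F$, of $F_T$ and of quadratic functions have type $0$. The operator $\cA$ preserves the type. If $u$ and $\psi$ have types $\rho$ and $\rho'$, then $\cB(u,\psi)$ has type $\rho+\rho'$, as one sees by writing $z_i=x+(z_i-x)$. At the point $(y+w,\tau_w\nu)$, the functional given by the term above equals
\begin{equation}\label{eq:type}
P(y+w)\,e^{i\kappa\cdot(y+w)}\int\chi(z_1-y,\dots,z_l-y)\,\nu^{\otimes l}(dz).
\end{equation}
As a function of $w$, this lies in the span of finitely many monomials $w^\beta e^{i\kappa\cdot w}$, which do not depend on $(y,\nu)$.

The next lemma is the core of the proof. Let $\Pi$ be the space of finitely supported complex measures on $\R^d$ with total mass zero.

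\begin{lemma}\label{lem:key}
Assume the hypotheses of Theorem \ref{thm:main}, and let $N\geq1$. There are $\pi_1,\dots,\pi_N\in\Pi$, integers $n_1,\dots,n_N\geq0$, and smooth functions $h_1,\dots,h_N$ whose gradients are linearly independent and of polynomial growth, such that
\begin{equation}\label{eq:key}
\int a(t,\nu,w)\,\pi_j(dw)=s^{n_j}\nabla h_j+O(s^{n_j+1}),\qquad j=1,\dots,N.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case 1: $G$ is not trigonometric.} The interaction $F_T$ is translation invariant. So Lemma \ref{lem:exp} gives, for $\pi\in\Pi$,
\[
\int a\,d\pi=\int\nabla G(\cdot+w)\,\pi(dw)+O(s).
\]
By Lemma \ref{lem:facts}(ii), these leading terms span an infinite-dimensional space.

\emph{Case 2: $G$ is trigonometric and $V$ is not.} Now $Q_0$ and $Q_1-\nabla V$ have finite type. By \eqref{eq:type}, their contributions vanish for all $\pi$ in a subspace of $\Pi$ of finite codimension. For such $\pi$,
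\[
\int a\,d\pi=s\int\nabla V(\cdot+w)\,\pi(dw)+O(s^2).
\]
Again the leading terms span an infinite-dimensional space by Lemma \ref{lem:facts}(ii).

\emph{Case 3: $V$ and $G$ are trigonometric.} Let $R$ be as in \eqref{eq:R}, and choose $k$ with $|k|=R$ for which \eqref{eq:res} fails. Let $V_1,G_1$ be the potentials with their quadratic parts removed. Define vector fields on $\R^d$ by
\[
q_0\ce\nabla G_1,\qquad(j+1)q_{j+1}\ce\mathbf 1_{\{j=0\}}\nabla V_1-\sum_{b=0}^j(q_{j-b}\cdot\nabla)q_b .
\]
Each $q_j$ is a trigonometric polynomial whose frequencies have length at most $(j+1)R$.

We claim that $Q_j-q_j$ has type $jR$. This is clear for $j=0$. If it holds up to $j$, write
\begin{multline*}
(j+1)(Q_{j+1}-q_{j+1})=\mathbf 1_{\{j=0\}}(\nabla f-\nabla V_1)+\cA Q_j\\
-\sum_{b=0}^j\big(\cB(Q_{j-b}-q_{j-b},Q_b)+\cB(q_{j-b},Q_b-q_b)\big).
\end{multline*}
Every term on the right has type $(j+1)R$, which proves the claim. Consequently, among $Q_0,\dots,Q_j$, the frequency $(j+1)k$ occurs only in $q_j$.

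If $|\kappa|\leq nR$, $|\kappa'|\leq n'R$ and $\kappa+\kappa'=(n+n')k$, then $\kappa=nk$ and $\kappa'=n'k$ by strict convexity of the norm. By induction, the coefficient of $e^{i(j+1)k\cdot x}$ in $q_j$ is therefore $ic_jk$, where
\[
c_0=\hat G(k),\qquad(j+1)c_{j+1}=2\hat V(2k)\mathbf 1_{\{j=0\}}+|k|^2\sum_{b=0}^j(b+1)c_{j-b}c_b .
\]
The formal series $c(z)=\sum_jc_jz^j$ thus satisfies
\[
c'=2\hat V(2k)+|k|^2c\,(zc)' .
\]
It cannot be a polynomial of degree $n\geq1$, since the two sides would have degrees $n-1$ and $2n$. It cannot be constant, since \eqref{eq:res} fails at $k$. Hence $c_j\neq0$ for infinitely many $j$.

Fix such a $j$. List the constant function and the finitely many monomials $w^\beta e^{i\kappa\cdot w}$ that arise from $Q_0,\dots,Q_j$ through \eqref{eq:type}. Distinct monomials are linearly independent. So there is a finitely supported $\pi$ that integrates $e^{i(j+1)k\cdot w}$ to one and all the other listed functions to zero. Then $\pi\in\Pi$, and Lemma \ref{lem:exp} gives
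\[
\int a(t,\nu,w)(y)\,\pi(dw)=s^j\,ic_jk\,e^{i(j+1)k\cdot y}+O(s^{j+1}).
\]
The leading fields are gradients, and they are linearly independent for distinct $j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Fix an equilibrium. It follows $U$ by Lemma \ref{lem:feedback}. Almost surely, $\hat\nu_T$ has full support, $\hat\nu_t\to\hat\nu_T$ as $t\uparrow T$, and $\sup_t|\hat\nu_t|_q<\infty$ for every $q$. Fix such an outcome and an integer $N$, and take $\pi_j,n_j,h_j$ from Lemma \ref{lem:key}.

By Lemma \ref{lem:facts}(i), there are $\phi_1,\dots,\phi_N\in C_c^\infty$ for which the matrix $\big(\int\nabla\phi_i\cdot\nabla h_j\,d\hat\nu_T\big)_{i,j}$ is invertible. By \eqref{eq:key}, it is the limit as $t\uparrow T$ of
\[
\Big(s^{-n_j}\iint\nabla\phi_i\cdot a(t,\hat\nu_t,w)\,d\hat\nu_t\,\pi_j(dw)\Big)_{i,j}.
\]
Each $\pi_j$ has mass zero, and complexification does not change a rank. Hence $\rk(t,\hat\nu_t)\geq N$ for all $t<T$ close enough to $T$. We have proved that
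\begin{equation}\label{eq:rankinf}
\lim_{t\uparrow T}\rk(t,\hat\nu_t)=\infty\quad\text{a.s.}
\end{equation}
So $\P(\rk(t,\hat\nu_t)\geq N)\to1$ for each $N$, and Proposition \ref{prop:rank} concludes the proof.\qed

\section{Proofs of the Remaining Results}

\subsection{Quadratic Potentials: Proof of Proposition \ref{prop:quad}}
Since $V$ and $G$ are convex and quadratic, the problem without interaction has a quadratic value function on $[0,T]$. Write its gradient as $P_tx+p_t$. For a control $\alpha$, put $\beta_t\ce\alpha_t+P_tX_t^\alpha+p_t$. Completing the square gives
\[
J^m(\alpha)=\text{const}+\E\Big[\int_0^T\big(\tfrac12|\beta_t|^2+F(X_t^\alpha,m_t)\big)dt+F_T(X_T^\alpha,m_T)\Big].
\]
Let $d\Theta_t=-P_t\Theta_tdt+\sigma^0dW^0_t$ with $\Theta_0=0$. Then $Z\ce X^\alpha-\Theta$ solves
\[
dZ_t=(\beta_t-P_tZ_t-p_t)\,dt+\sigma dW_t,\qquad Z_0=\xi.
\]
If $m_t=\tau_{\Theta_t}\nu_t$ with $\nu\in C([0,T];\cP_1)$ deterministic, then $F(X_t^\alpha,m_t)=F(Z_t,\nu_t)$, and likewise for $F_T$. Thus $W^0$ disappears from the problem.

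Let $Z^{t,z}$ be the solution with $\beta=0$ started from $z$ at time $t$, and put
\[
u^\nu(t,z)\ce-\sigma^2\log\E\exp\Big(-\frac1{\sigma^2}\Big(\int_t^TF(Z^{t,z}_r,\nu_r)\,dr+F_T(Z^{t,z}_T,\nu_T)\Big)\Big).
\]
This is the Hopf--Cole solution of the Hamilton--Jacobi--Bellman equation. The functions $K,K_T$ and all their derivatives are bounded, and $Z^{t,z}$ is affine in $z$. So $\nabla u^\nu$ is bounded and Lipschitz in $z$, uniformly in $(t,\nu)$, and it depends continuously on $\nu$ in the uniform norm. By the usual verification argument, $\beta_t=-\nabla u^\nu(t,Z_t)$ is optimal among all $\mathbb F$-progressive controls.

The laws of the optimal $Z$ depend continuously on $\nu$. They lie in a fixed compact convex subset of $C([0,T];\cP_1)$, defined by a bound on second moments and a $\frac12$-H\"older bound in time. Schauder's theorem gives a fixed point $\nu$. The optimal $Z$ is independent of $\G_T$, so $\cL(Z_t+\Theta_t\,|\,\G_t)=\tau_{\Theta_t}\nu_t$. The moment condition holds because $\beta$ is bounded.\qed

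\subsection{Common States: Proof of Theorem \ref{thm:state}}
(i) Fix $\phi\in C_c^\infty(\R^d)$ and put $N_r\ce\E[\phi(X^\alpha_r-MX^c_r)\,|\,\G_T]$. This variable is $\G_r$-measurable. The process $X^\alpha-MX^c$ has no $dW^0$ term, and stochastic integrals against $W$ have zero conditional mean given $\G_T$. So It\^o's formula gives $\|N_t-N_r\|_{L^4}\leq C(t-r)$ for $r<t$.

By Girsanov's theorem there is $\mathbb Q\sim\P$, with square integrable density, under which $(\sigma^c)^{-1}(X^c-X^c_0)$ is a $\mathbb G$-Brownian motion. By hypothesis, $N_t=\psi(\zeta,X^c_t)$ for a bounded Borel $\psi$. Conditionally on $\G_{t'}$, expand $N_t$ in Hermite polynomials of the Brownian increment over $[t',t]$. For $r\in(t',t)$, conditioning on $\G_r$ multiplies the squared norm of the term of degree $n$ by $\big(\frac{r-t'}{t-t'}\big)^n$. Therefore
\[
\frac{t-r}{t-t'}\,\E^{\mathbb Q}\Var^{\mathbb Q}(N_t|\G_{t'})\leq\E^{\mathbb Q}\Var^{\mathbb Q}(N_t|\G_r)\leq\E^{\mathbb Q}|N_t-N_r|^2\leq C(t-r)^2 .
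\]
Letting $r\uparrow t$ shows that the first conditional variance vanishes. Under $\mathbb Q$, the law of $X_t^c$ given $\G_{t'}$ is equivalent to Lebesgue measure. So, almost surely, $\psi(\zeta,\cdot)$ is constant almost everywhere, and $N_t$ is a Borel function of $\zeta$. Applying this to a countable determining family of functions $\phi$ proves (i).

(ii) Suppose that such an equilibrium and partition exist. By \eqref{eq:foc}, a version of $\hat\alpha$ has bounded fourth moments. Apply (i) with $t'=t_{n-1}$ and $\zeta=(X^c_{t_0},\dots,X^c_{t_{n-1}})$. For almost every $t\in(t',T)$, the measure $\hat m_t$ lies a.s. in a set of the form $\{\tau_w\nu(\zeta):w\in\R^d\}$. This random set is $\G_{t'}$-measurable and isometric to $\R^d$. For $t$ close to $T$, this contradicts \eqref{eq:rankinf} and Proposition \ref{prop:rank} with $N=d+1$.\qed

\subsection{Earlier Times: Proof of Theorem \ref{thm:interior}}
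Let $O_N$ be the set of $t\in(t_0,t_1)$ with $\P(\rk(t,\hat\nu_t)\geq N)>0$. It is open, because $\rk$ is lower semicontinuous and $\hat\nu$ is continuous. By Proposition \ref{prop:rank} and Baire's theorem, it suffices to prove that each $O_N$ is dense. Suppose that some $O_N$ misses an open interval $I\subset(t_0,t_1)$.

\emph{Step 1: A local basis.} Let $\Sigma$ be the set of pairs $(t,\nu)$ with $t\in I$ and $\nu$ in the support of the law of $\hat\nu_t$. Let $n(t,\nu)$ be the dimension of the span of the vector fields $a(t,\nu,w)$, $w\in\R^d$. These fields are gradients, so Lemma \ref{lem:facts}(i) gives $n(t,\hat\nu_t)\leq\rk(t,\hat\nu_t)+1\leq N$ a.s. for $t\in I$. The function $n$ is lower semicontinuous, so $n\leq N$ on $\Sigma$.

Choose $(t^*,\nu^*)\in\Sigma$ at which $n$ attains its maximum $n^*$. The open set $\{n(t^*,\cdot)\geq n^*\}$ contains $\hat\nu_{t^*}$ with positive probability, so we may take $\nu^*\in\cP_2$. Pick $w^1,\dots,w^{n^*}$ such that the fields $e_i(t,\nu)\ce a(t,\nu,w^i)$ are independent at $(t^*,\nu^*)$. By maximality, at all nearby points of $\Sigma$,
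\begin{equation}\label{eq:basis}
a(t,\nu,w)=\sum_ic_i(t,\nu,w)\,e_i(t,\nu)\qquad\text{for every }w\in\R^d.
\end{equation}
By Cramer's rule, the $c_i$ are smooth functions of finitely many point values of these fields.

\emph{Step 2: Differentiation within $\Sigma$.} Fix $w$, and let $\nu^w$ be the flow from $(t^*,\nu^*)$ driven by the constant path $w$. Let $t\in I$ with $t>t^*$, and let $\varepsilon>0$. With positive probability, $\cW_1(\hat\nu_{t^*},\nu^*)<\varepsilon$ and $\int_{t^*}^t|\hat w_r-w|\,dr<\varepsilon$. So \eqref{eq:stab} gives $(t,\nu_t^w)\in\Sigma$. We may therefore differentiate \eqref{eq:basis} along $\nu^w$, from the right at $t^*$.

From now on, everything is evaluated at $(t^*,\nu^*)$. By the chain rule for flows of measures \cite[Vol.~I, Chapter 5]{CD}, the derivative along $\nu^w$ is $\cD^w=\cD_0-\sum_jc_j(w)\cD_j$, where
\[
\cD_0u\ce\partial_tu+\frac{\sigma^2}2\int\operatorname{div}_z\partial_\nu u(\cdot,z)\,\nu^*(dz),\qquad\cD_ju\ce\int\partial_\nu u(\cdot,z)\,e_j(z)\,\nu^*(dz).
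\]
Thus $\cD^wa(\cdot,\cdot,w)$ lies in the span of the fields $e_i$, $\cD_0e_i$ and $\cD_je_i$.

\emph{Step 3: The master equation.} The quantity $\cD^wa(\cdot,\cdot,w)$ is the sum of the first two terms of \eqref{eq:master}. By \eqref{eq:basis}, the next three terms lie in the span of the fields $\Delta e_i$, $e_i$ and $(e_i\cdot\nabla)e_j$. None of these fields depends on $w$, and neither does $\nabla F(\cdot,\nu^*)$. Hence all the translates $\nabla V(\cdot+w)$ lie in one finite-dimensional space. By Lemma \ref{lem:facts}(ii), $V$ is trigonometric, which is a contradiction.\qed

\begin{remark}
We do not decide the resonant case, where the rank can stay bounded. For example, take $d=1$, no interaction, $G(x)=\cos x$ and $V(x)=\frac12\sin^2x+\frac12(\sigma^2+(\sigma^0)^2)\cos x$. The optimal drift is then $\sin x$ at all times, so $\rk\leq2$. A proof of infinite dimension would have to use higher Lie brackets. For trigonometric $V$, we prove only that the dimension is unbounded near $T$, and not that it is infinite at earlier times. Finally, our results concern exact reductions. They do not prevent a few factors from giving an accurate approximation.
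\end{remark}

\end{document}
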